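# The Price of Sharing a Review Budget: Asymptotically Optimal Dynamic Scheduling for Spaced Repetition

Claude

*Autonomous unpublished manuscript*

## Abstract

A flashcard learner can do only so many reviews per day, and all cards compete for them. Reddy, Labutov, Banerjee and Joachims (2016) modeled this competition as a queueing network with delay-dependent routing. They posed the problem of finding the best state-dependent scheduler, and treated static schedulers heuristically. We solve the dynamic problem asymptotically in the review budget $U$, for a known memory model.

First, for every memory model that is continuous in the delays, the optimal learning rate per unit of budget tends to the best efficiency of a single card. Second, suppose that cards climb one deck at a time and that each deck has a unique, positive, nondegenerate best delay. If a card scheduled alone needs $c$ presentations on average, the optimal learning rate is $U/c-O(1)$, and first-in-first-out decks with linear feedback achieve this. Third, we find the constant. If the Laplace transform of a card's presentation times has no purely imaginary zero, which holds generically, the optimal rate is $(U-\Gamma)/c+o(1)$, where $\Gamma$ is given by a formula in the zeros in the right half-plane. Equal intervals give $\Gamma=0$, while expanding intervals with sufficiently reliable promotion give $\Gamma>0$. If cards can skip decks, the loss can be of order $\sqrt U$.

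## 1 Introduction

The benefit of a review depends on its timing. An early review adds little to a memory, and a late one finds the item forgotten [3]. Spaced repetition software therefore computes a best delay for each card. The learner, however, has a limited budget. Since recall is random, too many cards fall due on some days and too few on others. Spare time can be filled with new cards, but these create more reviews later.

Reddy et al. [1] made this conflict precise for the Leitner system [2]. In their *Leitner Queue Network*, opportunities to review arrive at rate $U$, and a reviewed card changes deck with probabilities that depend on how long it waited. The goal is to maximize the rate at which cards are mastered. They formulated the design of a state-dependent scheduler as the general problem and noted that its state space is infinite dimensional. They then studied fixed review rates through a heuristic approximation, and asked for rigorous guarantees, better control policies and richer memory models.

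This paper treats the general problem. We ask how much a learner must lose because the cards share one budget. For a broad class of Leitner systems, the loss is a bounded number of reviews per unit time, however large the budget, and generically we determine its limit.

### 1.1 Related Work

Novikoff, Kleinberg and Strogatz [4] study deterministic spacing constraints. Tabibian et al. [5] and Ye, Su and Cao [6] optimize cards separately, without a hard shared budget. Our single-card benchmark is a stochastic shortest path problem of the kind used in [6]. Hunziker et al. [7] give instance-dependent guarantees for a greedy scheduler over a finite horizon. Schill [8] treats the budgeted problem as a restless bandit and proposes Whittle's index policy [9], which is optimal to first order under indexability and stability conditions [10].

The closest quantitative results concern restless bandits with $N$ arms, where $N$ plays the role of $U$. Hong et al. [12] obtain an exponentially small gap to the single-arm relaxation under conditions that include local stability. They also show that the total gap is $\Omega(\sqrt N)$ for a large class of locally unstable problems. Per-arm gaps of order $1/N$ appear in [13] for weakly coupled decision processes and, up to logarithms, in [14] over a finite horizon. These works concern a fixed population in discrete time. In our problem review times can be shifted continuously. The total gap then stays bounded even when there are unstable modes, and we compute its limit. We know of no earlier result of this kind for spaced repetition.

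Several ideas are borrowed. It is classical that right half-plane zeros limit regulation, and that the limit is a minimum-energy stabilization cost [15, 16]. Our rank condition is a stabilizability test for delay systems [17], and our controller follows the factorization approach [18]. Letting real cards follow simulated ones is adapted from [11].

### 1.2 Our Contributions

Throughout, the memory model is known, new cards are always available, and a scheduler may abandon cards.

1. *The first-order learning rate.* For any memory model that is continuous in the delays, including history-dependent ones, the single-card bound is asymptotically attainable (Theorem 1).
2. *The exact price of sharing.* For regular deck models (Section 2.1) without a degeneracy that we call resonance, the wasted budget is bounded. If the review transform has no imaginary zero, the waste converges to an explicit constant. A resonance in the open right half-plane makes it $\Theta(\sqrt U)$. This is our main result, Theorem 2. Section 3 constructs the scheduler, and Section 4 proves the converse over all schedulers.
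3. *Consequences for Leitner systems.* Regular models in which cards climb one deck at a time are never resonant. Equal intervals cost nothing in the limit, while expanding intervals with reliable promotion have a positive price (Section 5).

## 2 Memory Models and Review Schedules

As in [1], *review instants* form a Poisson process of rate $U$. At each instant a *scheduler* introduces a new card, reviews an unmastered card, or idles. It may use the whole past and may randomize. The system starts empty. With $L(T)$ the number of cards mastered by time $T$, let
$$\lambda^*(U)=\sup_{\text{schedulers}}\ \limsup_{T\to\infty}\ \mathbb E L(T)/T .$$

A *memory model* gives the law of a review's outcome as a function of the current delay and of that card's earlier delays and outcomes. There are finitely many outcomes, one of which, $\star$, is mastery. The model is *continuous* if these probabilities are jointly continuous in the delays.

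A *plan* for one card is a finite decision tree. It prescribes a positive delay at each node, branches on the outcome, and ends in mastery or abandonment. Its *efficiency* is its probability of mastery divided by the expected number of instants it uses, counting the introduction. Let $\mathcal C$ be the supremum of the efficiencies.

**Theorem 1.** *For every continuous memory model, $\lambda^*(U)\le \mathcal CU$ for all $U$, and $\lambda^*(U)/U\to\mathcal C$ as $U\to\infty$.*

### 2.1 Deck Models

In a *deck model*, a new card enters deck 1. A card reviewed in deck $k\in[n]$ after delay $d$ moves to $j\in[n]\cup\{\star\}$ with probability $P_{kj}(d)$. The model is a *ladder* if a review raises a card by at most one deck, where $\star$ counts as deck $n+1$. Demotions may be arbitrary.

The ladder of [1] promotes a card with probability $e^{-\theta d/k}$ and otherwise sends it to deck $\max(k-1,1)$. Waiting never helps in this model, so its dynamic problem has an elementary answer.

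**Proposition 1.** *In the model of [1], working on one card at a time is optimal for every $U$. Put $p_k=U/(U+\theta/k)$, $r_0=0$ and $r_k=(1+(1-p_k)r_{k-1})/p_k$. Then $\lambda^*(U)=U/(1+\sum_k r_k)$.*

*Proof.* Under this scheduler a card in deck $k$ needs $c_k=\sum_{j\ge k}r_j$ more reviews on average, which gives the stated rate.

Now take any scheduler. Give a card the cost $c_k$ when it is placed in deck $k$, and cost 0 when it is mastered. At the next instant, a time $D$ later, revise the cost of an unmastered card to
$$1+e^{-\theta D/k}c_{k+1}+(1-e^{-\theta D/k})c_{\max(k-1,1)}.$$
The revised cost has mean $c_k$ and is at most $c=1+c_1$. A review, then or later, lowers it by at most 1 in expectation. So the sum of $c-\text{cost}$ over all introduced cards grows by at most 1 per instant in expectation. Stopping at the first instant after $T$ gives $c\,\mathbb EL(T)\le UT+1$. ∎

Cards have to be interleaved only when there is a spacing effect. Given delays $d_1,\dots,d_n>0$, write $P_{kj}=P_{kj}(d_k)$ and $P'_{kj}=P'_{kj}(d_k)$. An *ideal card* is always reviewed at exactly these delays. Let $c_k$ be its expected number of further reviews from deck $k$, with $c_\star=0$, and put
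$$c=1+c_1,\qquad g_k(d)=1+\sum_jP_{kj}(d)c_j-c_k .$$
A deck model is *regular* if the delays can be chosen so that:

- **(R1)** An ideal card is mastered almost surely, and reaches each deck with positive probability.
- **(R2)** Each $P_{kj}(\cdot)$ is $C^2$ near $d_k$.
- **(R3)** For some $\gamma>0$ and all $k,d$, we have $g_k(d)\ge\gamma\min\{1,(d-d_k)^2\}$ and $c_k<c$.

Thus $d_k$ is the unique, nondegenerate best delay, and a card in progress is preferable to a new one. Put $\kappa_k=g_k''(d_k)/2>0$.

**Example.** Keep the forgetting curve of [1], but promote a recalled card only with probability $1-e^{-\beta_kd}$, leaving it in place otherwise. This ladder is regular for all $\theta,\beta_k>0$. To see this, set $r_0=0$ and choose each $r_k$ in turn so that
$$1+(1-e^{-\theta d/k})r_{k-1}-e^{-\theta d/k}(1-e^{-\beta_kd})r_k$$
has minimum 0. This function is $g_k$, with $c_k=\sum_{j\ge k}r_j$. It is at least 1 at $d=0$ and at $d=\infty$. Its derivative is a combination of two exponentials, so it has only one zero, which is simple.

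We treat the supply of new cards as source $0$, with $P_{01}\equiv1$. Let $\pi_0,\dots,\pi_n>0$ be the unique solution of
$$\pi_k=\sum_{i=0}^n\pi_iP_{ik}\quad(k\in[n]),\qquad \sum_{i=0}^n\pi_i=1. \tag{1}$$

**Lemma 1.** *Under (R1), every scheduler satisfies*
$$UT-c\,\mathbb EL(T)=\mathbb E\Big[\#\{\text{idle instants}\}+\sum_{\text{reviews}}g_k(\text{delay})+\sum_{\text{unmastered at }T}(c-c_k)\Big].$$

*Proof.* Sum $c-c_k$ over all introduced cards, counting $c$ for a mastered one. An introduction raises the sum by 1. A review raises it by $1-g_k(\text{delay})$ in conditional expectation. ∎

For a regular model we call $w(U)=U-c\lambda^*(U)\ge0$ the *waste*.

### 2.2 The Review Transform

Set $\psi_\star=0$, and define $\psi_k(z)$ for $k\in[n]$ and $\ell_i(z)$ for $0\le i\le n$ by
$$\psi_k=e^{-zd_k}\ell_k,\qquad \ell_i=1+\sum_jP_{ij}\psi_j .$$
By (R1), these functions are bounded and analytic in a half-plane $\operatorname{Re}z>-\alpha$ with $\alpha>0$. The *review transform* is
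$$R(z)=1+\psi_1(z)=\mathbb E\sum_t e^{-zt},$$
where $t$ runs over the presentation times of an ideal card introduced at time 0. Note that $R(0)=c$. Define also
$$b_k=\sum_jP'_{kj}\psi_j-z\ell_k,\qquad \xi_{ij}=\psi_j-\ell_i .$$
The function $b_k$ measures the effect on the future workload of shifting a review in deck $k$. A *resonance* is a zero of $R$ with $\operatorname{Re}z\ge0$ at which all the $b_k$ vanish.

List the zeros of $R$ in $\operatorname{Re}z>0$, with multiplicity, as $z_1,z_2,\dots$. If they are simple, define $m\times m$ matrices
$$(G_m)_{rs}=\sum_{k=1}^n\frac{\pi_k}{\kappa_k}\,\frac{b_k(z_r)\overline{b_k(z_s)}}{z_r+\bar z_s},\qquad (\Sigma_m)_{rs}=\sum_{i,j}\pi_iP_{ij}\,\xi_{ij}(z_r)\overline{\xi_{ij}(z_s)} .$$
In the absence of resonance, put
$$\Gamma=\sup_m\operatorname{tr}(G_m^{-1}\Sigma_m), \tag{2}$$
with $\Gamma=0$ if there are no such zeros.

The proofs use another basis, which also covers multiple zeros. Let $\Lambda$ be the $m\times m$ lower bidiagonal matrix with diagonal $z_1,\dots,z_m$ and ones below it, and let $\mathbf e$ be the first basis vector. For analytic $f$, write $\boldsymbol f=f(\Lambda)\mathbf e$. Since $\mathbf e$ is cyclic, $\boldsymbol f=0$ exactly when $f$ vanishes at $z_1,\dots,z_m$ with multiplicity. Define
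$$G_m=\sum_k\frac{\pi_k}{\kappa_k}\int_0^\infty e^{-\Lambda t}\boldsymbol b_k\boldsymbol b_k^*e^{-\Lambda^*t}\,dt,\qquad \Sigma_m=\sum_{i,j}\pi_iP_{ij}\boldsymbol\xi_{ij}\boldsymbol\xi_{ij}^* .$$
For simple zeros, diagonalizing $\Lambda$ recovers the earlier matrices and leaves the trace in (2) unchanged.

If $G_m$ were singular, a left eigenvector of $\Lambda$ would annihilate every $\boldsymbol b_k$, and its eigenvalue would be a resonance. So (2) is well defined. Also $\sum_jP_{ij}\xi_{ij}=-1$, whence $\Sigma_1\ge1$. Thus $\Gamma>0$ exactly when $R$ has a zero in the open right half-plane.

**Theorem 2.** *Consider a regular deck model, and let $U\to\infty$.*

*(a) If there is no resonance, then $\Gamma<\infty$ and*
$$(\min_k\pi_k)\,\Gamma\le\liminf w(U)\le\limsup w(U)\le\Gamma .$$
*The upper bound is approached by schedulers that serve each deck in first-in-first-out (FIFO) order, with periodic restarts.*

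*(b) If, in addition, $R$ has no zero on the imaginary axis, then*
$$\lambda^*(U)=\frac{U-\Gamma}{c}+o(1).$$

*(c) If there is a resonance with $\operatorname{Re}z>0$, then $w(U)=\Theta(\sqrt U)$.*

## 3 A Leitner Network with Feedback

Our scheduler keeps the architecture of [1]: each instant is assigned at random to a FIFO deck or to a new card. The assignment probabilities are $\pi_i+v_i(t)/\sqrt U$, where $v$ is a linear feedback term. Sections 3.1 and 3.2 assume only (R1), (R2) and the absence of resonance. There the $\kappa_k$ may be any positive weights.

### 3.1 The Linearized Network

Let $P,P'$ be the $n\times n$ deck-to-deck matrices, let $E=\operatorname{diag}(e^{-zd_k})$, and let $\mathbb 1$ be the all-ones vector. Write $e_k$ for the basis vectors of $\mathbb C^n$, with $e_0=e_\star=0$. Put
$$A=zI-EP'^{\top},\qquad B=E(P^\top-e_1\mathbb 1^\top)-I,\qquad h_{ij}=Ee_j-e_i .$$
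Let $u_k$ denote the scaled number of overdue cards in deck $k$. As Section 3.2 shows, the response to one unexpected transition $i\to j$ satisfies
$$A\hat u=B\hat v+h_{ij}, \tag{3}$$
where hats denote Laplace transforms. We measure it by $\|u\|^2=\sum_k(\kappa_k/\pi_k)\int_0^\infty|u_k|^2dt$.

Call a function *admissible* if it has the form $\int_{[0,t]}e^{-(t-s)}\mu(ds)$ for a finite complex measure $\mu$. Equivalently, its transform is $\hat\mu/(1+z)$.

**Lemma 2.** *Equation (3) has real admissible solutions. The infimum of $\|u\|^2$ over them is $\sup_m\boldsymbol\xi_{ij}^*G_m^{-1}\boldsymbol\xi_{ij}$, and the terms of this supremum are nondecreasing in $m$. In particular, $\Gamma$ is the sum of these infima with weights $\pi_iP_{ij}$, and is finite.*

*Proof.* With $\ell=(\ell_1,\dots,\ell_n)^\top$, the definitions give
$$\ell^\top(I-EP^\top)=\mathbb 1^\top,\qquad \ell^\top B=-R\,\mathbb 1^\top,\qquad \ell^\top A=-b^\top,\qquad \ell^\top h_{ij}=\xi_{ij}+R\,1_{\{i=0\}}. \tag{4}$$
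By (R1), $Q=(I-EP^\top)^{-1}$ is bounded on $\operatorname{Re}z\ge0$.

*Existence.* By (4), any left null vector of $B(z)$ is a multiple of $\ell(z)$, and then $R(z)=0$. If it also annihilated $A(z)$, then $z$ would be a resonance. So $Z=[A,-B]/(1+z)$ has rank $n$ on the closed right half-plane. At infinity it equals $[I,0]$.

The entries of $Z$ lie in the Banach algebra of constants plus transforms of $L^1(0,\infty)$. The characters of this algebra are the evaluations at points of the closed right half-plane and at infinity. Hence the maximal minors of $Z$ generate the unit ideal. Combining the corresponding adjugates gives a right inverse $\binom{\Phi}{\Psi}$ of $Z$ over the algebra. Then $(\hat u^\circ,\hat v^\circ)=(\Phi h_{ij},\Psi h_{ij})/(1+z)$ is an admissible solution.

*Density.* Let $H^2$ be the Hardy space of transforms of $L^2(0,\infty)$. Let $\mathcal S_m$ consist of the $\hat u\in(H^2)^n$ for which $b^\top\hat u$ vanishes at $z_1,\dots,z_m$ with multiplicity, and let $\mathcal S=\bigcap_m\mathcal S_m$. By (4), admissible solutions of $A\hat u=B\hat v$ have $\hat u\in\mathcal S$. We claim that these $\hat u$ are dense in $\mathcal S$.

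Use the inner–outer factorization [19] to write $R=\Theta R_{\rm o}$, with $R_{\rm o}$ bounded and outer. The inner factor $\Theta$ is a Blaschke product, because $R$ is analytic across the axis and tends to 1 as $z\to+\infty$.

Let $\chi_N$ be the outer function with $\chi_N(1)>0$ and boundary modulus $\min\{1,N|R_{\rm o}|/|1+z|\}$. Then $|\chi_N|\le1$, and $\chi_N(1)\to1$ by dominated convergence in the Poisson integral of $\log|\chi_N|$. It follows that $\chi_N\to1$ locally in measure on the axis. So for $\hat u\in\mathcal S$, the function $\hat u'=\chi_N\hat u$ tends to $\hat u$ in $H^2$.

The function $(1+z)\chi_N/R_{\rm o}$ is bounded, and $b^\top\hat u/(1+z)\in\Theta H^2$. Therefore
$$\hat v'=-Q\big(A\hat u'+Ee_1\,b^\top\hat u'/R\big)$$
lies in $(H^2)^n$. By (4), $\mathbb 1^\top\hat v'=b^\top\hat u'/R$, and hence $B\hat v'=A\hat u'$.

Now approximate $(u',v')$ in $L^2$ by a smooth, compactly supported pair $(u'',v'')$. The residual $\hat r=Z\binom{\hat u''}{\hat v''}$ is admissible and small in $H^2$. So $(\hat u''-\Phi\hat r,\ \hat v''-\Psi\hat r)$ is an admissible homogeneous solution close to $(\hat u',\hat v')$. This proves the claim.

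*Value.* The infimum over complex solutions is therefore the squared distance from 0 to $\hat u^\circ+\mathcal S$. This is the increasing limit of the squared distances to $\hat u^\circ+\mathcal S_m$. By (3) and (4), the latter set is defined by
$$\sum_k\int_0^\infty e^{-\Lambda t}\boldsymbol b_ku_k(t)\,dt=-\boldsymbol\xi_{ij}.$$
This linear map has Gram matrix $G_m$, so the least squared norm is $\boldsymbol\xi_{ij}^*G_m^{-1}\boldsymbol\xi_{ij}$. Taking real parts of $u$ and $v$ preserves (3) and does not increase the norm. ∎

### 3.2 The Feedback Scheduler

For a review in deck $k$, let $\delta$ denote its delay minus $d_k$.

**Proposition 2.** *Fix $\varepsilon>0$ and let $T=U^2$. For large $U$ there is a FIFO scheduler that starts from $O(U)$ preloaded cards, runs without idling until a stopping time $\tau\le T$, and has the following properties.*

1. *$\mathbb P(\tau<T)\le U^{-10}$, and the expected number of cards in the decks at $\tau$ is $O(U)$.*
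2. *Until $\tau$, source $i$ is served with intensity $(1+o(1))U\pi_i$, and every review has $|\delta|\le U^{-2/5}$.*
3. *$\mathbb E\sum_{\rm reviews}\kappa_k\delta^2\le(\Gamma+\varepsilon)T$.*

*Proof.* By Lemma 2, choose real admissible solutions $(u^{ij},v^{ij})$ of (3), independent of $U$, with $\sum\pi_iP_{ij}\|u^{ij}\|^2\le\Gamma+\varepsilon/2$.

*The scheduler.* Preload deck $k$ with cards whose entry times are the multiples of $1/(U\pi_k)$ in $(-d_k,0]$. Let $N_{ij}(t)$ count transitions $i\to j$ in $(0,t]$. Define the following processes, all zero at negative times:
$$\bar N_{ij}(t)=\frac{N_{ij}(t)-U\pi_iP_{ij}t}{\sqrt U},\qquad u_k(t)=\sum_i\bar N_{ik}(t-d_k)-\sum_j\bar N_{kj}(t),$$
$$W_{ij}(t)=\bar N_{ij}(t)-\int_0^t(P_{ij}v_i+P'_{ij}u_i)\,ds,\qquad v=\sum_{i,j}v^{ij}*dW_{ij}.$$
Here $u_0=0$ and $v_0=-\sum_kv_k$. The last equation is a linear Volterra equation for $v$ with bounded kernel, so it determines $v$ from the observed past. An instant at time $t$ goes to source $i$ with probability $\pi_i+v_i(t-)/\sqrt U$.

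Substituting $W$ into the definition of $u$ gives the delay equation whose transform is $A\hat u=B\hat v+\sum h_{ij}\widehat{dW}_{ij}$. This equation determines $u$ from $v$ and $W$, on successive intervals of length $\min_kd_k$. By (3) and superposition,
$$u=\sum_{i,j}u^{ij}*dW_{ij}. \tag{5}$$

Let $I_k(t)$ count entries into deck $k$ up to time $t$, including preloaded cards, and let $S_k(t)$ count its reviews. By (1),
$$I_k(t-d_k)-S_k(t)=\sqrt U\,u_k(t)+O(1). \tag{6}$$

Let $\delta_k(t)$ be the waiting time of the head card of deck $k$, minus $d_k$. Put $\rho=U^{1/20}$. Let $\tau$ be the first time, capped at $T$, at which $|u|+|v|\ge\rho$, or a deck is empty, or some $|\delta_k|\ge\rho^2/\sqrt U$. The scheduler is well defined up to $\tau$, and property 2 holds.

*Concentration.* Up to $\tau$, the intensity of $N_{ij}$ is
$$\lambda_{ij}=(U\pi_i+\sqrt Uv_i)P_{ij}(d_i+\delta_i)=U\pi_iP_{ij}+O(\rho^2\sqrt U).$$
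Let $M_{ij}=U^{-1/2}(N_{ij}-\int\lambda_{ij}dt)$, stopped at $\tau$. These martingales are orthogonal. Let $\mathcal G$ be the event that
$$|M_{ij}(t)-M_{ij}(s)|\le\rho^{1/2}\big(\sqrt{t-s}+U^{-1/2}\big)$$
for all $i,j$ and all $0\le s\le t\le T$ with $t-s\le1$.

Bernstein's inequality [21] states that a martingale increment with jumps at most $\beta$ and predictable variation at most $h$ exceeds $x$ in modulus with probability at most $2\exp(-x^2/(2h+2\beta x/3))$. Apply it to all pairs of points on a grid of mesh $1/U$, and use the monotonicity of $N_{ij}$ between grid points. This gives $\mathbb P(\mathcal G^c)\le U^{-10}$ for large $U$.

*The run does not stop early on $\mathcal G$.* On $\mathcal G$, whenever $-d_k\le s\le t\le\tau$ and $t-s\le\rho^2/\sqrt U$,
$$I_k(t)-I_k(s)=U\pi_k(t-s)+O(\rho^2U^{1/4}). \tag{7}$$
By FIFO, $I_k(t-d_k-\delta_k(t))=S_k(t)+1$. Together with (6) and (7), this gives
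$$\sqrt U\pi_k\delta_k(t)=u_k(t)+O(U^{-3/20}),\qquad t<\tau. \tag{8}$$
Expanding $\lambda_{ij}$ by Taylor's theorem and using (8), we obtain
$$dW_{ij}=dM_{ij}+O(U^{-3/20})\,dt. \tag{9}$$
Integration by parts now bounds $\int_0^te^{-(t-s)}dW_{ij}(s)$ by $O(\rho^{1/2})$ for $t\le\tau$. The kernels are admissible, so $|u|+|v|=O(\rho^{1/2})$ up to and including $\tau$.

Put $s=\rho^2/(2\sqrt U)$. By (6) and (7), $I_k(\tau-d_k+s)>S_k(\tau)$. If $\tau\ge s$, then also $I_k(\tau-d_k-s)<S_k(\tau)$. If $\tau<s$, every entry time exceeds $\tau-d_k-s$ in any case. So each deck is nonempty at $\tau$, and $|\delta_k(\tau)|\le s$. No stopping condition holds at $\tau$, and by right-continuity $\tau=T$.

On $\mathcal G$, the remaining cards all entered within a bounded time before $\tau$, so there are $O(U)$ of them. The contribution of $\mathcal G^c$ is negligible by Cauchy–Schwarz. This proves property 1.

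*The cost.* The expectation in property 3 equals $(1+o(1))\,\mathbb E\int_0^\tau\sum_kU\pi_k\kappa_k\delta_k^2\,dt$. The integrand is $O(\rho^4)$, so $\mathcal G^c$ is again negligible. On $\mathcal G$, equations (5), (8) and (9) give $\sqrt U\pi_k\delta_k=\tilde u_k+o(1)$ uniformly, where $\tilde u=\sum u^{ij}*dM_{ij}$. Since $d\langle M_{ij}\rangle\le(\pi_iP_{ij}+o(1))dt$, the martingale isometry gives
$$\mathbb E\sum_k\frac{\kappa_k}{\pi_k}\tilde u_k(t)^2\le\sum_{i,j}\pi_iP_{ij}\|u^{ij}\|^2+o(1).$$
Integrating over $[0,T]$ proves property 3. ∎

### 3.3 The Resulting Learning Rates

**Upper bound in Theorem 2(a).** Run Proposition 2 with simulated cards in place of the preloaded ones. When a simulated card comes up, the learner idles and the scheduler samples the outcome. Every $T$ time units, abandon all cards and restart.

Apply the proof of Lemma 1 to real and simulated cards together, up to $\tau$. The initial and final cards contribute $O(U)$, and only $O(U)$ masteries are simulated. Also $g_k(d_k+\delta)=(\kappa_k+o(1))\delta^2$. So $c$ times the expected number of real masteries per run is at least
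$$UT-(\Gamma+\varepsilon+o(1))T-O(U).$$
Dividing by $T=U^2$ gives $\limsup w\le\Gamma$.

**Upper bound in Theorem 2(c).** We first note that
$$P'_{1j}=0\text{ for all }j\quad\Longrightarrow\quad\text{there is no resonance}. \tag{10}$$
Indeed, at a zero of $R$ we have $z\ne0$ and $\psi_1=-1$, so $b_1=ze^{zd_1}\ne0$.

Proposition 2 therefore applies to the *frozen* model, whose transition probabilities are the constants $P_{kj}$. Simulate that system, and attach a real card to every card it introduces. At each review, couple the simulated outcome maximally with the real one, and abandon the real card if they differ.

The frozen model has $g_k\equiv0$, so it masters $UT/c-O(U)$ cards per run in expectation. A mismatch has probability $O(|\delta|)$. By property 3 and Cauchy–Schwarz, the expected number of mismatches is $O(T\sqrt U)$. Hence $w=O(\sqrt U)$ for every regular model.

**Proof of Theorem 1.** Fix a plan and delete the nodes that have probability zero. Take the remaining decision nodes as decks and all leaves as the exit. This defines a frozen model, to which we apply the same coupling. By properties 1 and 2, simulated masteries occur at rate $(1+o(1))U$ times the plan's efficiency. All delays of an attached real card are within $U^{-2/5}$ of the plan. By continuity, each review has mismatch probability $o(1)$. Thus $\liminf\lambda^*(U)/U\ge\mathcal C$.

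For the converse, let $V_r(h)$ be the supremum of $\mathbb P(\text{mastery})-\mathcal C\,\mathbb E(\text{reviews})$ over plans of depth at most $r$ started from history $h$, with $V_r=1$ at mastery. It is nonnegative and lower semicontinuous. For every delay $d$, it satisfies $V_r(h)\ge-\mathcal C+\mathbb EV_{r-1}(h,d,\text{outcome})$. For a card just introduced, $V_r\le\mathcal C$.

Under any scheduler, apply these inequalities along a card's first $r$ reviews before $T$, and let $r\to\infty$. The card's probability of mastery by $T$ is at most $\mathcal C$ times the expected number of instants spent on it. Summing over cards gives $\mathbb EL(T)\le\mathcal CUT$. ∎

## 4 A Converse for All Schedulers

Each zero of $R$ in the right half-plane gives a statistic of the future workload that is unstable, regardless of how the instants are divided between old and new cards. Keeping it bounded forces reviews away from their best delays.

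Fix a regular model, $m\ge1$ and $\varepsilon>0$. For each $U$, choose a scheduler and a horizon $T\ge U^2$ such that
$$\bar w:=U-c\,\mathbb EL(T)/T\le w(U)+1/U .$$
Note that $0\le\bar w\le U$. Constants below may depend on the model, $m$ and $\varepsilon$, but not on $U$, $T$ or the scheduler.

### 4.1 An Unstable Statistic

A card's *age* is the time since it was last presented. A card in deck $k$ is *live* until its age passes $d_k+1$, when it *expires*. A *fault* is an idle instant, an expiry, or a review of an expired card. Each expiry is followed by a review with $g_k\ge\gamma$, or leaves a card unmastered at $T$. So Lemma 1, (R3) and Cauchy–Schwarz give
$$\mathbb E\Big[\#\text{faults}+\#\text{unmastered}+\sum_{\text{live reviews}}\delta^2\Big]=O(\bar wT),\qquad \mathbb E\sum_{\text{live reviews}}|\delta|=O(T\sqrt{U\bar w}). \tag{11}$$
Let $n_i$ be the expected number of non-fault instants given to source $i$. Balancing the entries and exits of each deck, and using (11), shows that the numbers $n_i/(UT)$ satisfy the nonsingular system (1) up to an error $O(\sqrt{\bar w/U})$. Hence
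$$n_i=UT\pi_i+O(T\sqrt{U\bar w}). \tag{12}$$

Define
$$Y(t)=\sum_{\text{live cards}}e^{\Lambda\cdot\text{age}}\,\boldsymbol\psi_k-U\Lambda^{-1}\mathbf e,\qquad y=Y/\sqrt U .$$
Live cards were presented within a bounded time, so $\mathbb E|y(t)|=O(\sqrt U)$. Between events, $Y'=\Lambda Y+U\mathbf e$. All jumps $J$ of $Y$ are bounded, and those that are not faults are as follows.

- At an introduction, $J=\boldsymbol\psi_1=-\mathbf e=\boldsymbol\xi_{01}$, because $R(\Lambda)\mathbf e=0$.
- At a live review $k\to j$, we have $J=\boldsymbol\psi_j-e^{\Lambda\delta}\boldsymbol\ell_k=\boldsymbol\xi_{kj}+O(|\delta|)$. Its mean over the outcome is $-\mathbf e+\delta\boldsymbol b_k+O(\delta^2)$.

The term $-\mathbf e$ is common to all these jumps, and on average it cancels the drift $U\mathbf e$.

### 4.2 A Lyapunov Inequality

Let $X$ be the inverse of $G_m+\varepsilon\int_0^\infty e^{-\Lambda t}e^{-\Lambda^*t}dt$. This exists even at a resonance. The Lyapunov equation for $X^{-1}$ gives
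$$2\operatorname{Re}\,y^*X\Lambda y=\sum_k\frac{\pi_k}{\kappa_k}|\boldsymbol b_k^*Xy|^2+\varepsilon|Xy|^2. \tag{13}$$
For a constant $K$, put
$$q=y^*Xy,\qquad f(y)=2K\big(\sqrt{1+q/K}-1\big),\qquad a=(1+q/K)^{-1/2}.$$
The first three derivatives of $f$ are bounded. The function $F_k(y)=a^2|\boldsymbol b_k^*Xy|^2$ is bounded and Lipschitz.

In the direction $J$, the first-order Taylor term of $f$ is $2a\operatorname{Re}\,y^*XJ$. The second-order term is
$$aJ^*XJ-\frac{a^3}{K}(\operatorname{Re}\,y^*XJ)^2\ \ge\ J^*XJ\Big(1-\frac{3aq}{2K}\Big)\ \ge\ J^*XJ-\frac\varepsilon2\,a|Xy|^2 .$$
The first inequality uses $1-a\le aq/(2K)$. The second holds for all possible jumps once $K$ is large, and we fix such a $K$.

Now expand $\mathbb Ef(y(T))-f(y(0))$, which is at most $O(\sqrt U)$, into drift and jumps.

- By Poisson compensation, the drift $U\mathbf e$ cancels a first-order term $-\mathbf e$ at every instant.
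- By (11), the faults, the $O(\delta^2)$ terms and the third-order remainders contribute $O((1+\bar w)T/\sqrt U)$.
- By (11) and (12), the sum of $J^*XJ/U$ over non-fault instants has mean $T\operatorname{tr}(X\Sigma_m)$, up to an error of the same order.

Using (13) and $a^2\le a$, we obtain
$$
\begin{aligned}
T\operatorname{tr}(X\Sigma_m)&+\sum_k\frac{\pi_k}{\kappa_k}\,\mathbb E\!\int_0^T\!F_k\,dt+\frac\varepsilon2\,\mathbb E\!\int_0^T\!a|Xy|^2dt\\
&\le\ \mathbb E\sum_{\text{live reviews}}2|\delta|\sqrt{F_k/U}+O\big((1+\bar w)T/\sqrt U\big).
\end{aligned}\tag{14}
$$
In the sum, $F_k$ is evaluated just before the review.

**Lower bound in Theorem 2(c).** Take $m=1$, with $z_1$ the resonance. Every $F_k$ vanishes and $\operatorname{tr}(X\Sigma_1)>0$. So (14) gives $\bar w=\Omega(\sqrt U)$.

**Lower bound in Theorem 2(a).** Now $\bar w=O(1)$ by Section 3. By (11), the right side of (14) is $O(T)$. Since $a|Xy|^2$ grows linearly in $|y|$,
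$$\mathbb E\int_0^T|y|\,dt=O(T). \tag{15}$$

For $|\delta|$ below some fixed threshold, $\kappa_k\delta^2\le(1+\varepsilon)g_k(d_k+\delta)$. The other live reviews number $O(T)$ in expectation and contribute $O(T/\sqrt U)$ to (14). For any $\sigma>0$,
$$2|\delta|\sqrt{F_k/U}\le\frac{\kappa_k\delta^2}{\sigma}+\frac{\sigma F_k}{\kappa_kU}.$$
With $S_k$ counting the reviews of deck $k$, Lemma 1 then gives
$$T\operatorname{tr}(X\Sigma_m)\le\frac{(1+\varepsilon)\bar wT}{\sigma}+\sum_k\frac1{\kappa_k}\,\mathbb E\Big[\frac\sigma U\int_0^TF_k\,dS_k-\pi_k\int_0^TF_k\,dt\Big]+o(T). \tag{16}$$
The intensity of $S_k$ is at most $U$. So for $\sigma=\min_k\pi_k$, the expectations in (16) are nonpositive. Let $U\to\infty$, then $\varepsilon\to0$, and take the supremum over $m$. This proves (a).

### 4.3 The Exact Constant

To prove (b), it suffices to show that the expectations in (16) are $o(T)$ when $\sigma=1$. We must rule out that a scheduler serves a deck more often precisely when $F_k$ is large. Divide $[0,T]$ into blocks $H$ of a fixed length $\eta\le1$, discarding a final partial block.

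**Lemma 3.** *If $\bar w=O(1)$ and $R$ has no imaginary zero, then $\sum_H\mathbb E|S_k(H)/U-\pi_k\eta|=o(T)$ for each $k$.*

*Proof.* Choose a block uniformly at random and shift it to the origin. Let $S_0$ count introductions. The random measures $dS_i/U$ are dominated by the scaled Poisson process, so they are tight in the vague topology on $\mathbb R$. Consider any subsequential limit in law. It has densities $s_i\in[0,1]$.

By (11), any fixed window contains an expected $O(\sqrt U)$ faults and reviews with $|\delta|>U^{-1/4}$. The martingales of the outcomes in the window have variance $O(U)$. Therefore, almost surely and for almost every $t$,
$$\sum_is_i(t)=1,\qquad s_k(t)=\sum_iP_{ik}\,s_i(t-d_k).$$
Iterate the second equation, using $P^r\to0$. This gives $s_0*\nu=1$, where $\nu$ is the finite measure with transform $R$. Since $\nu$ has mass $c$, we have $(s_0-1/c)*\nu=0$.

Wiener's Tauberian theorem [20] states that an $L^1$ function with nowhere vanishing Fourier transform annihilates no nonzero bounded function under convolution. Apply it to $\nu$ convolved with a Gaussian. Then $s_0=1/c=\pi_0$, and hence $s_k=\pi_k$. The limit is deterministic, and Poisson domination upgrades the convergence of the block counts to convergence in mean. ∎

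Let $\omega_H$ be the oscillation of $y$ on $H$. By Section 4.1, the increments of $y$ consist of the drift $\Lambda y\,dt$, a martingale with bounded variance rate, terms $O(|\delta|/\sqrt U)$ at live reviews, and terms $O(1/\sqrt U)$ at faults. Doob's inequality, (11) and (15) give $\sum_H\mathbb E\,\omega_H=O(T/\sqrt\eta)$, with a constant independent of $\eta$.

Since $F_k$ is bounded and Lipschitz,
$$\Big|\frac1U\int_HF_k\,dS_k-\pi_k\int_HF_k\,dt\Big|=O\big(|S_k(H)/U-\pi_k\eta|+\eta\,\omega_H\big).$$
Summing over blocks bounds the expectations in (16) by $o(T)+O(T\sqrt\eta)$. Let $U\to\infty$, then $\eta\to0$, then $\varepsilon\to0$. We get $\liminf w\ge\operatorname{tr}(G_m^{-1}\Sigma_m)$ for every $m$. This completes the proof of Theorem 2. ∎

## 5 Features of the Optimal Learning Rate

**Corollary 1.** *Every regular ladder has $\lambda^*(U)=U/c-O(1)$. With the parameters of decks $2,\dots,n$ fixed, the formula of Theorem 2(b) holds for all regular ladders whose pair $(d_1,P_{12})$ lies outside a set of measure zero.*

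*Proof.* In a ladder, $g_1(d)=1-P_{12}(d)(c_1-c_2)$. From $g_1(d_1)=g_1'(d_1)=0$ we get $P'_{12}=P'_{11}=0$. So (10) excludes resonance.

Write $\psi_2=\alpha+\beta\psi_1$, where the analytic functions $\alpha,\beta$ depend only on decks $2,\dots,n$. If $R(i\omega)=0$, then
$$e^{-i\omega d_1}(1+\alpha-\beta)(i\omega)=-1/P_{12}.$$
Unless the left side vanishes identically, there is at most one $d_1$ for which it is real for all $\omega$. For every other $d_1$ it is real at only countably many $\omega$, which excludes only countably many values of $P_{12}$. ∎

**Corollary 2.** *Consider regular ladders.*

1. *If $d_1=\dots=d_n$, then $w(U)\to0$.*
2. *Fix delays with $d_k\ne d_{n+1-k}$ for some $k$, for example strictly increasing delays with $n\ge2$. If all promotion probabilities $P_{k,k+1}$ are close enough to 1, then $\liminf w(U)>0$.*
3. *If $n\ge3$, $d_k=2^{k-1}$ and all $P_{k,k+1}\ge0.6$, then $\liminf w(U)>0$.*

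*Proof.* By Theorem 2(a), it suffices to decide whether $R$ vanishes in the open right half-plane.

(1) Let $x=e^{-zd_1}$, and let $N$ be the number of presentations of an ideal card. Then $(1-x)R=1-\mathbb Ex^N\ne0$ for $|x|<1$.

(2) With certain promotion, $R=\sum_{i=0}^ne^{-zt_i}$, where $t_i=d_1+\dots+d_i$. The function $\tilde R=e^{-zt_n}R(-z)$ is bounded on the right half-plane, has the same modulus as $R$ on the axis, and differs from $R$. If $R$ had no zero in the open half-plane, it would be outer, so $|\tilde R|\le|R|$ there. But for some $t>0$,
$$\tilde R/R=1\pm e^{-tz}+o(e^{-t\operatorname{Re}z})\quad\text{as }\operatorname{Re}z\to\infty .$$
This exceeds 1 in modulus for a suitable $\operatorname{Im}z$. So $R$ has a zero, which persists under small perturbations by Hurwitz's theorem.

(3) Here $R$ is a real power series in $x=e^{-z}$, equal to 1 at $x=0$. Starting with a review in deck 1, let $\mu$ be the expected number of reviews until the card is next placed in deck 1 or is mastered. Let $r$ be the probability of the former. Only $d_1$ is odd, so at $x=-1$ the series equals $1-\mu/(1+r)$. With $p=0.6$, we have $\mu\ge1+p+\dots+p^{n-1}$ and $r\le1-p^n$. Since $p+p^2+p^3>1$, the value at $x=-1$ is negative. So there is a zero with $-1<x<0$. ∎

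**A computed constant.** Take $n=2$ and $(d_1,d_2)=(1,2)$. Promote a card with probability $e^{-(d-d_k)^2}$, and otherwise leave it in place. Then $c=3$, $\pi_i=1/3$, $\kappa_k=1$, $\ell=(1+x^2,1)^\top$ and $R=1+x+x^3$, where $x=e^{-z}$. The only root with $|x|\le1$ is $x_0\approx-0.6823$.

The constraints in Lemma 2 read $\ell^\top\hat u(z)=-1/z$ whenever $e^{-z}=x_0$. By Fourier series on $[0,1)$, this says that $\sum_{r\ge0}x_0^r\,\ell^\top u(s+r)=-1/(1-x_0)$ for almost every $s$. Cauchy–Schwarz gives
$$\Gamma=\frac{3(1+x_0)}{(1-x_0)\big(1+(1+x_0^2)^2\big)}\approx0.180,\qquad \lambda^*(U)=\frac{U-\Gamma}{3}+o(1).$$

**A resonant model.** Case (c) does occur when cards can skip decks. Take $(d_1,d_2,d_3)=(3,1,5)$, let $r=0.95$, and choose $z$ with $x=e^{-z}=re^{i\pi/3}$. Put
$$q_1=0.1,\qquad q_3=(1-0.9r^3)/r^5,\qquad q_2=r^4q_3,\qquad q_\star=1-q_1-q_2-q_3\approx0.36 .$$
The points $x^3,x,x^5$ are not collinear. So there are real $a_j$ with $\sum_ja_j=0$ and $\sum_ja_jx^{d_j}=z$. For small $\epsilon>0$ and $k,j\in[3]$, define
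$$P_{k\star}(d_k+\delta)=q_\star e^{-\delta^2},\qquad P_{kj}(d_k+\delta)=q_j+\tfrac13q_\star(1-e^{-\delta^2})+a_j\epsilon\tanh(\delta/\epsilon).$$
Then $c_k=1/q_\star$ and $g_k=1-e^{-\delta^2}$, so the model is regular. The functions $\ell_1,\ell_2,\ell_3$ are equal, and
$$R(z)=\ell_1\,(1+0.9x^3-q_2x-q_3x^5)=0,\qquad b_k(z)=\ell_1\Big(\sum_ja_jx^{d_j}-z\Big)=0 .$$
Hence $w(U)=\Theta(\sqrt U)$.

## 6 Conclusion and Open Questions

For large budgets, the best learning rate of a regular Leitner ladder is within a constant of the single-card bound, and generically we have determined that constant. The FIFO decks of Reddy et al. suffice to approach it once their review rates receive a small feedback correction. Whether any loss remains is decided by the zeros of one card's review transform.

Several questions remain. When $R$ has imaginary zeros, we determine the waste only within the factor in Theorem 2(a), and models whose only resonances lie on the axis are not classified. For history-dependent models we have only the first-order rate. Our scheduler needs the memory model and uses long runs, so guarantees for small budgets, for unknown models and for cramming need further work. Finally, the feedback rule has not been tested with human learners.
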